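# A short proof of the minimax rates for cost-sensitive learning on manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Reeve and Brown which identifies the minimax rate for cost-sensitive classification on a manifold, with constants depending on the manifold only through its dimension and reach. The lower bound takes place in a single chart, where regularity of the support reduces to a fact about equally spaced intervals. The matching guarantees for approximate nearest neighbours follow from one pointwise tail bound, and lose their explicit factors in the number of classes. The geometric observation which produces the chart also bounds the dimension needed for a random projection.

## 1. Introduction

Under a margin condition, classifiers can converge faster than the regression estimates on which they are built. Audibert and Tsybakov (2007) found the optimal rates for binary problems in Euclidean space, and Chaudhuri and Dasgupta (2014) showed that nearest neighbours achieve them. Reeve and Brown (2017) extended both results to many classes, unequal costs, approximate neighbours and data on a $\gamma$-dimensional manifold. Their main theorem states that the minimax excess risk has order $n^{-\alpha(1+\beta)/(2\alpha+\gamma)}$, where $\alpha$ is the Hölder exponent and $\beta$ the margin exponent.

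Theirs is the only proof we know in this generality. Its lower bound packs the manifold with geodesic balls, and uses volume estimates for balls and their intersections to show that the union is regular. Its upper bound passes through measure-theoretic notions of smoothness and of approximate neighbour, and then slices the risk dyadically. We show that these steps can be avoided.

- We prove the lower bound with a product set in one chart. No packing of the manifold, intersection estimate or bump function is needed (Section 4).
- We prove the upper bound by dominating the estimation error at every point by the same random variable. The margin condition is then applied once (Section 5).
- We obtain all the geometry, including the bound on the projection dimension, from one observation: a short chord can be lengthened with little change of direction (Sections 3 and 5).

Beyond basic calculus and probability, the minimax theorem uses two outside facts: Federer's inequality for the reach and McDiarmid's inequality. The projection statement also uses a general embedding theorem for subsets of the sphere, as the original does. Sections 2 and 3 set up the problem, Sections 4 and 5 state the results, and Appendices A to D contain the complete proofs.

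## 2. Background I: Costs, margins and neighbours

The definitions in this section are those of Reeve and Brown (2017).

### 2.1. Cost-sensitive classification

Let $\mathcal X\subset\mathbb R^d$ and $\mathcal Y=\{1,\dots,L\}$ with $L\ge2$. We write $\|\cdot\|$ for the Euclidean norm and $B_r(x)=\{x'\in\mathcal X:\|x'-x\|<r\}$. A distribution $\mathbb P$ on $\mathcal X\times\mathcal Y$ has marginal $\mu$ and conditional probability vector $\eta(x)$. The data are $n$ independent pairs $(X_i,Y_i)\sim\mathbb P$, with joint law $\mathbb P^n$ and expectation $\mathbb E_n$.

Predicting $i$ when the label is $j$ costs $\phi_{ij}\geq 0$. The matrix $\Phi=(\phi_{ij})$ is *reasonable* if $\phi_{ii}<\phi_{ji}$ whenever $j\ne i$. Let $e(y)$ be the $y$-th coordinate vector. The *regret* of a label $y$ under a probability vector $\boldsymbol n$ is
$$D(y,\boldsymbol n)=e(y)^T\Phi\boldsymbol n-\min_{l}e(l)^T\Phi\boldsymbol n .$$
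The labels with zero regret are called *optimal*, and form the set $\mathcal Y^*(\boldsymbol n)$. The *margin* $M(\boldsymbol n)\in(0,\infty]$ is the least non-zero regret, and is $\infty$ if every label is optimal. The risk $R(f)=\mathbb E[\phi_{f(X),Y}]$ and the Bayes risk $R^*$ satisfy
$$R(f)-R^*=\int D(f(x),\eta(x))\,d\mu(x).$$

### 2.2. Classes of distributions

**Definition 2.1.** Let $\upsilon$ be a measure on $\mathcal X$, and let $\Gamma$ denote a list of positive constants $c_0,r_0,\nu_{\min},\nu_{\max},\beta,C_\beta,\zeta_{\max},\alpha,C_\alpha$. The class $\mathcal P_\Phi(\upsilon,\Gamma)$ consists of the distributions with the following properties.

- *Regularity.* The set $A=\operatorname{supp}\mu$ satisfies $\upsilon(A\cap B_r(x))\ge c_0\,\upsilon(B_r(x))$ for $x\in A$ and $0<r<r_0$. Also, $\mu$ has a density with respect to $\upsilon$ which lies in $[\nu_{\min},\nu_{\max}]$ on $A$.
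- *Hölder condition.* $\|\eta(x)-\eta(x')\|_\infty\le C_\alpha\|x-x'\|^\alpha$ for $\mu$-almost all $x,x'$.
- *Margin condition.* $\mu\{x:M(\eta(x))\le\zeta\}\le C_\beta\zeta^\beta$ for $0<\zeta<\zeta_{\max}$.

### 2.3. Approximate nearest neighbours

Suppose a rule $S$ selects a set $S_k(x)$ of $k$ indices, as a measurable function of $x$ and $X_1,\dots,X_n$. It *generates $\theta$-approximate nearest neighbours* if the distance from $x$ to each selected point is at most $\theta$ times the distance from $x$ to its $k$-th nearest neighbour. The associated estimate and classifier are
$$\hat\eta(x)=\frac1k\sum_{i\in S_k(x)}e(Y_i),\qquad f^S_{n,k}(x)\in\mathcal Y^*(\hat\eta(x)).$$

## 3. Background II: Manifolds and projections

### 3.1. Reach and charts

From now on $\mathcal X=\mathcal M$ is a compact smooth submanifold of $\mathbb R^d$ without boundary. It has dimension $\gamma\ge1$, volume measure $V_{\mathcal M}$ and tangent spaces $T_x$. Its *reach* $\tau$ is the largest number such that every point at distance less than $\tau$ from $\mathcal M$ has a unique closest point in $\mathcal M$. We use the reach only through the inequality of Federer (1959, Theorem 4.18):
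$$\operatorname{dist}(y-x,T_x)\le\frac{\|y-x\|^2}{2\tau}\qquad(x,y\in\mathcal M).\tag{1}$$

Let $\pi_p(x)$ be the orthogonal projection of $x-p$ onto $T_p$, which we identify with $\mathbb R^\gamma$. Let $U_r\subset\mathbb R^\gamma$ be the open ball of radius $r$ about the origin, and $v_\gamma$ the volume of $U_1$. Put $r_\tau=\tau/9$.

**Lemma 3.1.** *Let $p\in\mathcal M$. If $x,y\in\mathcal M$ are at distance at most $r_\tau$ from $p$, then*
$$\tfrac12\|x-y\|\le\|\pi_p(x)-\pi_p(y)\|\le\|x-y\|.\tag{2}$$
*On $B_{r_\tau}(p)$ the Jacobian of $\pi_p$ lies in $[2^{-\gamma},1]$. For $0<r\le r_\tau$ we have $U_{r/2}\subset\pi_p(B_r(p))$ and*
$$v_\gamma(r/2)^\gamma\le V_{\mathcal M}(B_r(p))\le v_\gamma(2r)^\gamma.\tag{3}$$

Charts of this kind are standard; see Niyogi et al. (2008). Appendix C derives the lemma directly from (1).

### 3.2. Random projections

A *subgaussian random projection* is a map $\varphi(x)=h^{-1/2}(\boldsymbol v_i^Tx)_{i=1}^h$, drawn independently of the data. Here the $\boldsymbol v_i$ are independent copies of a random vector $\boldsymbol v$ with $\mathbb E(\boldsymbol v^Tu)^2=\|u\|^2$ for all $u$, and with
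$$\|\varphi\|_{\psi_2}:=\sup_{\|u\|\le1}\inf\{t>0:\mathbb E\exp((\boldsymbol v^Tu)^2/t^2)\le2\}<\infty.$$
The rule $S(\varphi)$ selects the $k$ indices for which $\varphi(X_i)$ is closest to $\varphi(x)$.

## 4. The minimax rate on a manifold

The following is the main theorem of Reeve and Brown (2017, Theorem 2).

**Theorem 1.** *Let $\Phi$ be reasonable. There are positive constants $Z_\Phi$, depending only on $\Phi$, and $C_0,R_0,V_-,V_+$, depending only on $\gamma$ and $\tau$, with the following property. Suppose the positive constants in $\Gamma$ satisfy*
$$c_0<C_0,\quad r_0<R_0,\quad\nu_{\min}<V_-,\quad\nu_{\max}>V_+,\quad\zeta_{\max}<Z_\Phi,\quad\alpha<1,\quad\alpha\beta<\gamma.$$
*Then there are $C_-,C_+>0$, depending only on $\Phi,\gamma,\tau,\Gamma$, such that for all $n\ge1$,*
$$C_-\,n^{-\frac{\alpha(1+\beta)}{2\alpha+\gamma}}\le\inf_{\hat f_n}\ \sup_{\mathbb P\in\mathcal P_\Phi(V_{\mathcal M},\Gamma)}\Big\{\mathbb E_nR(\hat f_n)-R^*\Big\}\le C_+\,n^{-\frac{\alpha(1+\beta)}{2\alpha+\gamma}},$$
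*where the infimum is over all classifiers built from the data.*

The upper bound is Theorem 2(2) below with $\theta=k_0=1$. The lower bound is proved in Appendix A. Like Audibert and Tsybakov (2007), we use Assouad's method and hide independent signs in separated cells. Like Reeve and Brown, we let each sign move the conditional across a decision threshold on an edge of the simplex.

The difficulty on a manifold is to keep the support regular as the cells shrink. We take the support to be the image of $E^\gamma$ in one chart, where $E$ is a union of equally spaced intervals. Regularity can then be checked one coordinate at a time. The cells have exactly equal mass and the conditional is constant on each, so the testing step is one explicit calculation.

## 5. Approximate nearest neighbours attain the rate

Following Reeve and Brown, set
$$\Lambda(\Phi)=(L-2)\max_{i\ne j,\ i'\ne j}|\phi_{ij}-\phi_{i'j}|+2\max_{i,j}\phi_{ij}.$$
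For $k_0>0$ and $\ell\ge1$ define
$$k(\ell)=\min\Big\{n,\ \Big\lceil k_0\,n^{\frac{2\alpha}{2\alpha+\gamma}}\ell^{\frac{\gamma}{2\alpha+\gamma}}\Big\rceil\Big\}.$$

**Theorem 2.** *Let $\Phi$ be any cost matrix, let $k_0$ and the constants in $\Gamma$ be any positive numbers, and let $S$ generate $\theta$-approximate nearest neighbours with $\theta\geq1$. There is a constant $C$, depending only on $k_0,\gamma,\tau,\Gamma$, such that the following hold for all $\mathbb P\in\mathcal P_\Phi(V_{\mathcal M},\Gamma)$ and $n\ge1$.*

*(1) Let $\xi\in(0,1)$, $\ell=1+\log(1/\xi)$ and $k=k(\ell)$. With probability at least $1-\xi$ over the data,*
$$\mu\{x:f^S_{n,k}(x)\notin\mathcal Y^*(\eta(x))\}\le\xi+C\,(\theta^\alpha\Lambda(\Phi))^\beta\,(\ell/n)^{\frac{\alpha\beta}{2\alpha+\gamma}}.$$

*(2) For $k=k(1)$,*
$$\mathbb E_nR(f^S_{n,k})-R^*\le C\,(\theta^\alpha\Lambda(\Phi))^{1+\beta}\,n^{-\frac{\alpha(1+\beta)}{2\alpha+\gamma}}.$$

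*(3) Let $\theta>1$ and $\delta\in(0,1)$. With $\log_+=\max\{\log,0\}$, put*
$$H=\gamma\log_+\frac{\gamma}{\min\{r_0,\tau\}}+\log_+\frac1{c_0\nu_{\min}}+\gamma.$$
*Let $\varphi:\mathbb R^d\to\mathbb R^h$ be a subgaussian random projection with*
$$h\ge K\,\|\varphi\|_{\psi_2}^4\Big(\frac{\theta^2+1}{\theta^2-1}\Big)^2\max\{H,\log(1/\delta)\},$$
*where $K$ is an absolute constant. With probability at least $1-\delta$, the rule $S(\varphi)$ generates $\theta$-approximate nearest neighbours on $\operatorname{supp}\mu$, and so satisfies parts (1) and (2).*

Parts (1) and (2) are the bounds of Reeve and Brown (2017, Theorem 3), without their factors $(\log L)^{\beta/2}$ and $L$. They are proved in Appendix B.

The idea for part (2) is as follows. If estimated cost differences were always accurate to within $t$, the margin condition would bound the excess risk by a multiple of $t^{1+\beta}$, as in the sup-norm argument of Audibert and Tsybakov (2007, Section 5). But the expected risk depends only on the law of the estimate at each separate point. We may therefore replace $t$ by one random variable which dominates all the pointwise errors in distribution. This takes the place of the dyadic slicing in their Lemma 3.1 and in Reeve and Brown's Proposition C.2.

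Part (3), which Theorem 1 does not need, is proved in Appendix D. Earlier proofs of such results distinguish long chords from short ones and compare the short ones with tangent vectors or geodesics (Clarkson, 2008; Eftekhari and Wakin, 2015; Dirksen, 2016; Iwen et al., 2021). Lemma C.1 is a form of that idea. It turns every short chord into a long one, so that a single net suffices.

**Remark.** In place of $H$, the original prints $\gamma\log_+(\gamma/(r_0\tau))-\log_+(c_0\nu_{\min})+\gamma$. Its proof shows that the middle term should be read as $\log_+(1/(c_0\nu_{\min}))$. With that reading, the expression is at least $H$ whenever $r_0,\tau\le1$.

The product $r_0\tau$ cannot be used without some such restriction. For the uniform measure on any closed curve of length one we may take $c_0=\nu_{\min}=1$ and $r_0=1/\tau$, which makes the printed expression equal to $1$. Yet such a curve in $\mathbb R^{h+1}$ can pass through the origin, an arbitrarily fine net of a small sphere of radius $s$ about the origin, and a point at distance $s/(2\theta)$ from the origin. A Gaussian projection to $\mathbb R^h$ has a kernel. So, with probability close to one, it sends some net point closer to the origin than it sends that last point.

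## 6. Discussion

The proof separates the roles of the assumptions. The lower bound needs one bi-Lipschitz copy of a cube, together with an upper bound on the volume of balls. The upper bound needs only a lower bound on the mass of balls, and never uses $\nu_{\max}$.

Reeve and Brown point out that their risk bound grows linearly in $L$ even for symmetric costs. Puchkin and Spokoiny (2018) obtain a power of $\log L$ for exact neighbours in Euclidean space. Since $\Lambda(\Phi)=2$ for the zero-one loss, Theorem 2 has no dependence on $L$ in that case.

## Appendix A. The lower bound

We need one lemma for the labels and one for the marginal. Write $\boldsymbol n(p)=(1-p)e(1)+p\,e(2)$.

**Lemma A.1.** *Let $\Phi$ be reasonable. There are $\kappa\in(0,1)$, $c>0$ and $0<\Delta_0<\min\{\kappa,1-\kappa\}$, depending only on $\Phi$, such that for $0<\Delta\le\Delta_0$ the vectors $\boldsymbol n(\kappa\pm\Delta)$ have no optimal label in common and both have margin at least $c\Delta$.*

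**Proof.** The cost of each label under $\boldsymbol n(p)$ is affine in $p$. Label $1$ is the only optimal label at $p=0$, and is not optimal at $p=1$. So the largest $p$ at which it is optimal is some $\kappa\in(0,1)$. It is not optimal for $p>\kappa$, and by interpolation between $0$ and $\kappa$ it is the only optimal label for $p<\kappa$.

An affine function $g$ which is not identically zero has $g(\kappa)\ne0$ or $g'\ne0$. In either case $|g(\kappa\pm\Delta)|\ge c_g\Delta$ for some $c_g>0$ and all small $\Delta$. Applying this to the finitely many differences between the costs of two labels gives the margin bound. ∎

Put $a=r_\tau/(4\sqrt\gamma)$. The constants in Theorem 1 are
$$Z_\Phi=\min\{1,M(\boldsymbol n(\kappa))\},\quad C_0=\frac{(16\sqrt\gamma)^{-\gamma}}{v_\gamma},\quad R_0=a,\quad V_-=a^{-\gamma},\quad V_+=(2/a)^\gamma.$$

**Lemma A.2.** *For each integer $q\ge1$ there is a probability measure $\mu$ on $\mathcal M$ which is regular with constants $(C_0,R_0,V_-,V_+)$, and whose support consists of $q^\gamma$ cells of mass $q^{-\gamma}$ at mutual distance at least $a/(2q)$.*

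**Proof.** Let $w=a/(2q)$ and $E=\bigcup_{i=0}^{q-1}[2iw,(2i+1)w]$. Writing $|\cdot|$ for length, we have
$$|E\cap(u-t,u+t)|\ge t/4\qquad(u\in E,\ 0<t\le a).\tag{4}$$
Indeed, if $t<2w$, the interval containing $u$ contributes at least $\min\{t,w\}\ge t/2$. If $t\ge2w$, the window contains a subinterval of $[0,a]$ of length $t$. By periodicity, this meets $E$ in length at least $w\lfloor t/(2w)\rfloor\ge t/4$.

Fix $p\in\mathcal M$. Since $[0,a]^\gamma\subset U_{r_\tau/2}$, Lemma 3.1 gives an inverse $\psi:[0,a]^\gamma\to B_{r_\tau}(p)$ of $\pi_p$. It multiplies distances by a factor in $[1,2]$ and volumes by a factor in $[1,2^\gamma]$.

Let $\mu$ be the image under $\psi$ of the uniform distribution on $E^\gamma$. Its support is $A=\psi(E^\gamma)$, and the cells are the images of the $q^\gamma$ cubes which make up $E^\gamma$. They have the stated masses and separation. As $E^\gamma$ has volume $(a/2)^\gamma$, the density of $\mu$ lies in $[V_-,V_+]$.

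Finally, take $x=\psi(u)\in A$ and $r<a$. The map $\psi$ sends the points of $E^\gamma$ with every coordinate within $r/(2\sqrt\gamma)$ of that of $u$ into $B_r(x)$. By (4) and (3),
$$V_{\mathcal M}(A\cap B_r(x))\ge\Big(\frac r{8\sqrt\gamma}\Big)^\gamma=C_0v_\gamma(2r)^\gamma\ge C_0V_{\mathcal M}(B_r(x)).\qquad∎$$

**Proof of the lower bound in Theorem 1.** Choose $b\in(0,\Delta_0]$ so small that
$$2b\le C_\alpha(a/2)^\alpha,\qquad C_\beta(cb)^\beta\le1,\qquad 2b^2\le\kappa(1-\kappa).$$
Since $\alpha\beta<\gamma$, there is an integer $q_0\geq1$ with $C_\beta(cb)^\beta q_0^{\gamma-\alpha\beta}\ge1$. Both $b$ and $q_0$ depend only on $\Phi,\gamma,\tau,\Gamma$. Given $n$, set
$$q=q_0\big\lceil n^{1/(2\alpha+\gamma)}\big\rceil,\qquad\Delta=bq^{-\alpha},\qquad m=\big\lfloor C_\beta(c\Delta)^\beta q^\gamma\big\rfloor.$$
Then $1\le m\le q^\gamma$, and
$$\tfrac12C_\beta(c\Delta)^\beta\le mq^{-\gamma}\le C_\beta(c\Delta)^\beta.\tag{5}$$

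*The distributions.* Take $\mu$ from Lemma A.2, and let $A_1,\dots,A_m$ be $m$ of its cells. For $\sigma\in\{-1,1\}^m$, let $\mathbb P_\sigma$ have marginal $\mu$ and conditional $\eta_\sigma$, where $\eta_\sigma=\boldsymbol n(\kappa+\sigma_j\Delta)$ on $A_j$ and $\eta_\sigma=\boldsymbol n(\kappa)$ elsewhere.

The conditional is constant on each cell, and its values on two cells differ by at most $2\Delta\le C_\alpha(a/(2q))^\alpha$. So the Hölder condition holds. For $\zeta<Z_\Phi$, the set $\{M(\eta_\sigma)\le\zeta\}$ lies in $A_1\cup\dots\cup A_m$. It is empty if $\zeta<c\Delta$, and otherwise has mass at most $C_\beta\zeta^\beta$ by (5). Hence $\mathbb P_\sigma\in\mathcal P_\Phi(V_{\mathcal M},\Gamma)$.

*Testing one sign.* We use Le Cam's affinity argument (see Tsybakov, 2009, Chapter 2). Let $\sigma$ and $\sigma'$ differ only in coordinate $j$. Since $\sqrt{z^2-\Delta^2}\ge z-\Delta^2/z$ for $z\ge\Delta$,
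$$\begin{aligned}\int\sqrt{d\mathbb P_\sigma\,d\mathbb P_{\sigma'}}&=1-q^{-\gamma}\Big(1-\sqrt{\kappa^2-\Delta^2}-\sqrt{(1-\kappa)^2-\Delta^2}\Big)\\&\ge1-\frac{q^{-\gamma}\Delta^2}{\kappa(1-\kappa)}\ \ge\ 1-\frac1{2n}.\end{aligned}$$
This integral is multiplicative over products. For any event $F$, Cauchy–Schwarz on $F$ and on $F^c$ therefore gives
$$\frac12\le\Big(1-\frac1{2n}\Big)^n\le\int\sqrt{d\mathbb P^n_\sigma\,d\mathbb P^n_{\sigma'}}\le\sqrt{\mathbb P^n_\sigma(F)}+\sqrt{\mathbb P^n_{\sigma'}(F^c)}.$$
Hence $\mathbb P^n_\sigma(F)+\mathbb P^n_{\sigma'}(F^c)\ge1/8$.

*Averaging.* Fix a procedure $\hat f_n$ and a point $x\in A_j$, and let $F=\{\hat f_n(x)\notin\mathcal Y^*(\eta_\sigma(x))\}$. By Lemma A.1, the regret at $x$ is at least $c\Delta$ under $\eta_\sigma$ on $F$, and at least $c\Delta$ under $\eta_{\sigma'}$ on $F^c$. Pairing each $\sigma$ with $\sigma'$ shows that the expected regret at $x$, averaged over $\sigma$, is at least $c\Delta/16$.

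Integrate over $A_1\cup\dots\cup A_m$ and use (5). The expected excess risk, averaged over $\sigma$, is at least
$$mq^{-\gamma}\,\frac{c\Delta}{16}\ge\frac{C_\beta}{32}(c\Delta)^{1+\beta}.$$
Since $\Delta\ge b(2q_0)^{-\alpha}n^{-\alpha/(2\alpha+\gamma)}$, this is the required bound. ∎

## Appendix B. The upper bounds

In this appendix $\lesssim$ hides constants depending only on $k_0,\gamma,\tau,\Gamma$. We use the inequality of McDiarmid (1989): if a function of $k$ independent variables changes by at most $1/k$ when one variable is altered, then it exceeds its mean by more than $\sqrt{t/(2k)}$ with probability at most $e^{-t}$.

The next lemma follows the usual split into bias and noise; compare Chaudhuri and Dasgupta (2014) and the pointwise bound of Puchkin and Spokoiny (2018). We need it for all deviations, with no exceptional event.

**Lemma B.1.** *In the setting of Theorem 2, let $\ell\ge1$, $k=k(\ell)$, $\varepsilon=(\ell/n)^{\alpha/(2\alpha+\gamma)}$ and $g=\max\{1/2,\alpha/\gamma\}$. There is $C_1\ge1$, depending only on $k_0,\gamma,\tau,\Gamma$, such that for $\mu$-almost every $x$ and all $s\ge1$,*
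$$\mathbb P^n\big[\|\hat\eta(x)-\eta(x)\|_\infty>C_1\theta^\alpha\varepsilon s^g\big]\le2e^{-s\ell}.$$

**Proof.** The error never exceeds $1$, so we may assume $\ell\le n$. Then $k$ is within constant factors of $\ell\varepsilon^{-2}=n\varepsilon^{\gamma/\alpha}$, which lies in $[\ell,n]$. With $t=s\ell$, it follows that
$$(k+t)/n\lesssim s\,\varepsilon^{\gamma/\alpha},\qquad t/k\lesssim s\,\varepsilon^2.\tag{6}$$
Let $\bar\eta=k^{-1}\sum_{i\in S_k(x)}\eta(X_i)$.

*Bias.* Put $r_*=\min\{r_0,r_\tau\}$ and $c_*=c_0\nu_{\min}v_\gamma2^{-\gamma}$. Regularity and (3) give $\mu(B_r(x))\ge c_*r^\gamma$ for $x\in\operatorname{supp}\mu$ and $r<r_*$. Define $r$ by $nc_*r^\gamma=2(k+t)$.

Suppose $r<r_*$, and let $N$ be the number of sample points in $B_r(x)$. Since $1-e^{-1}\ge1/2$,
$$\mathbb P^n[N<k]\le e^k\,\mathbb E_ne^{-N}\le\exp\big(k-n\mu(B_r(x))/2\big)\le e^{-t}.$$
When $N\ge k$, every selected point is within $\theta r$ of $x$, so almost surely $\|\bar\eta-\eta(x)\|_\infty\le C_\alpha(\theta r)^\alpha$. If instead $r\ge r_*$, then $\|\bar\eta-\eta(x)\|_\infty\le1\le(r/r_*)^\alpha$ always. In both cases, by (6), with probability at least $1-e^{-t}$,
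$$\|\bar\eta-\eta(x)\|_\infty\lesssim(\theta r)^\alpha\lesssim\theta^\alpha\varepsilon s^{\alpha/\gamma}.$$

*Noise.* Condition on $X_1,\dots,X_n$. The $k$ selected vectors $e(Y_i)$ are independent unit vectors with means $\eta(X_i)$. So $\|\hat\eta(x)-\bar\eta\|^2$ has mean at most $1/k$, and $\|\hat\eta(x)-\bar\eta\|_\infty$ has mean at most $k^{-1/2}$. Altering one label changes the latter quantity by at most $1/k$. By McDiarmid's inequality, (6) and $t\geq1$, with probability at least $1-e^{-t}$,
$$\|\hat\eta(x)-\bar\eta\|_\infty\le k^{-1/2}+\sqrt{t/(2k)}\lesssim\varepsilon\sqrt s.$$
Adding the two estimates proves the lemma. ∎

**Proof of Theorem 2, parts (1) and (2).** With $C'_\beta=\max\{C_\beta,\zeta_{\max}^{-\beta}\}$ we have
$$\mu\{x:M(\eta(x))\le\zeta\}\le C'_\beta\zeta^\beta\qquad\text{for all }\zeta\ge0.\tag{7}$$
Put $\mathcal E(x)=\Lambda(\Phi)\|\hat\eta(x)-\eta(x)\|_\infty$ and $u=C_1\theta^\alpha\Lambda(\Phi)\varepsilon$. Let $y=f^S_{n,k}(x)$ and $y^*\in\mathcal Y^*(\eta(x))$. The label $y$ is optimal for $\hat\eta(x)$, and any two rows of $\Phi$ differ by at most $\Lambda(\Phi)$ in $\ell_1$ norm. Hence
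$$D(y,\eta(x))\le(e(y)-e(y^*))^T\Phi\,(\eta(x)-\hat\eta(x))\le\mathcal E(x).$$
A non-zero regret is at least the margin, so
$$D(f^S_{n,k}(x),\eta(x))\le G_x(\mathcal E(x)),\qquad\text{where }G_x(t)=t\,\mathbf 1\{M(\eta(x))\le t\}.\tag{8}$$

For part (1) we argue as Chaudhuri and Dasgupta (2014) do. Lemma B.1 with $s=2$ gives $\mathbb P^n[\mathcal E(x)>2^gu]\le\xi^2$. By Fubini's theorem and Markov's inequality, $\mu\{\mathcal E>2^gu\}\le\xi$ with probability at least $1-\xi$. Outside this set, (8) shows that a non-optimal prediction requires $M(\eta(x))\le2^gu$. By (7), such points have mass at most $C'_\beta(2^gu)^\beta$.

For part (2) take $\ell=1$, and let $W-1$ be a standard exponential variable. For $s\ge1$, Lemma B.1 gives
$$\mathbb P^n[\mathcal E(x)>us^g]\le e^{1-s}=\Pr[W>s].$$
So $uW^g$ stochastically dominates $\mathcal E(x)$ for almost every $x$. Each $G_x$ is non-decreasing. Therefore (8), Fubini's theorem and (7) give
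$$\mathbb E_nR(f^S_{n,k})-R^*\le\mathbb E\int G_x(uW^g)\,d\mu(x)\le C'_\beta\,u^{1+\beta}\,\mathbb E\,W^{g(1+\beta)}\lesssim u^{1+\beta}.$$
This proves part (2), and with it the upper bound in Theorem 1. ∎

## Appendix C. Chords and charts

**Lemma C.1.** *Let $x\ne y$ be points of $\mathcal M$, let $u=(y-x)/\|y-x\|$, and let $s\ge\|y-x\|$. There is $z\in\mathcal M$ with $\|z-x\|\le s$ and $\|z-x-su\|\le s^2/\tau$.*

**Proof.** The acceleration of a geodesic $\omega$ is normal to $\mathcal M$. Applying (1) to $\omega(t)$ and $\omega(t')$ and letting $t'\to t$ therefore gives $\|\omega''\|\le\|\omega'\|^2/\tau$.

Let $v$ be the projection of $u$ onto $T_x$. Then $\|v\|\le1$, and $\|u-v\|\le s/(2\tau)$ by (1). Take the geodesic with $\omega(0)=x$ and $\omega'(0)=v$, which exists for all time by compactness, and put $z=\omega(s)$. Then $\|z-x\|\le s$, and Taylor's formula gives $\|z-x-sv\|\le s^2/(2\tau)$. Adding $s\|u-v\|$ proves the lemma. ∎

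**Proof of Lemma 3.1.** The upper bound in (2) is clear. For the lower bound, take $x\ne y$ and apply Lemma C.1 with $s=2r_\tau$, so that $\|z-p\|\le3r_\tau$. Let $Q$ be the orthogonal projection onto $T_p^\perp$. By (1) at $p$,
$$2r_\tau\|Qu\|\le\|Q(z-p)\|+\|Q(x-p)\|+\frac{4r_\tau^2}\tau\le\Big(\frac92+\frac12+4\Big)\frac{r_\tau^2}\tau=r_\tau.$$
So $\|Qu\|\le1/2$, and the component of $u$ in $T_p$ has length at least $1/2$. This proves (2).

By (2), the singular values of the differential of $\pi_p$ lie in $[1/2,1]$ on $B_{r_\tau}(p)$. This bounds the Jacobian and shows that $\pi_p$ is an open map there. Thus $U_{r/2}\cap\pi_p(B_r(p))$ is open and non-empty.

Also by (2), points at distance exactly $r$ from $p$ are mapped outside $U_{r/2}$. So the same set is the intersection of $U_{r/2}$ with the compact set $\pi_p(\{x\in\mathcal M:\|x-p\|\le r\})$, and is closed in $U_{r/2}$. By connectedness it equals $U_{r/2}$.

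Hence $U_{r/2}\subset\pi_p(B_r(p))\subset U_r$, and (3) follows by a change of variables. ∎

## Appendix D. The projection dimension

For $A\subset\mathbb R^d$, let $A_{\rm nc}=\{(y-x)/\|y-x\|:x,y\in A,\ x\ne y\}$. Let $\mathcal N(t)$ be the least number of closed balls of radius $t$, centred in $A_{\rm nc}$, which cover $A_{\rm nc}$. We use the following result, which holds for arbitrary $A$.

**Theorem 3 (Dirksen, 2016, Corollary 4.10 and inequality (6)).** *There is an absolute constant $K'$ with the following property. Let $\epsilon,\delta\in(0,1)$, and let $\varphi:\mathbb R^d\to\mathbb R^h$ be a subgaussian random projection with*
$$h\ge K'\|\varphi\|_{\psi_2}^4\,\epsilon^{-2}\max\Big\{\Big(\int_0^2\sqrt{\log\mathcal N(t)}\,dt\Big)^2,\ \log\frac1\delta\Big\}.$$
*Then with probability at least $1-\delta$, $\big|\|\varphi(u)\|^2-1\big|\le\epsilon$ for all $u\in A_{\rm nc}$.*

**Proof of Theorem 2, part (3).** Let $A=\operatorname{supp}\mu$ and $r=\min\{r_0,\tau\}/18$. Call a set $r$-separated if its points are at mutual distance at least $r$, and take a maximal $r$-separated subset $p_1,\dots,p_N$ of $A$. The balls $B_{r/2}(p_i)$ are disjoint, so regularity and (3) give $Nc_0\nu_{\min}v_\gamma(r/4)^\gamma\le1$. The unit ball contains a cube of side $2/\sqrt\gamma$, so $v_\gamma\ge(2/\sqrt\gamma)^\gamma$. It follows that $\log N\le4H$.

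Fix $\lambda\in(0,1/6]$ and put $s=\lambda r$. The set $A^+=\bigcup_iB_{2r}(p_i)$ contains every point of $\mathcal M$ within $r$ of $A$. Let $P$ be a maximal $\lambda s$-separated subset of $A^+$. By (2), $\pi_{p_i}$ maps $P\cap B_{2r}(p_i)$ injectively to a $(\lambda^2r/2)$-separated subset of $U_{2r}$. Comparing Euclidean volumes gives
$$\#P\le N(1+8/\lambda^2)^\gamma\le N(3/\lambda)^{2\gamma}.$$

Let $u\in A_{\rm nc}$ be the direction from $x\in A$ to $y\in A$, and put $s'=\max\{s,\|y-x\|\}$. There is $z\in A^+$ with $\|z-x-s'u\|\le\lambda s'$: take $z=y$ if $\|y-x\|\ge s$, and use Lemma C.1 otherwise. Choose $x',z'\in P$ within $\lambda s$ of $x,z$ respectively. Then $\|(z'-x')/s'-u\|\le3\lambda$. So $z'\ne x'$, and the direction from $x'$ to $z'$ is within $6\lambda$ of $u$.

Thus $(\#P)^2$ balls of radius $6\lambda$ cover $A_{\rm nc}$. Doubling the radius to move their centres into $A_{\rm nc}$ gives
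$$\mathcal N(t)\le N^2(36/t)^{4\gamma}\qquad(0<t\le2).$$
The squared integral in Theorem 3 is therefore at most an absolute constant times $\log N+\gamma\le5H$.

Apply Theorem 3 with $\epsilon=(\theta^2-1)/(\theta^2+1)$, and work on the event it provides. Suppose that the query $x$ and the sample lie in $A$, and let $\varrho$ be the distance from $x$ to its $k$-th nearest neighbour. At least $k$ sample points have projected distance at most $\sqrt{1+\epsilon}\,\varrho$ from $x$, so every point selected by $S(\varphi)$ does too. The original distance from $x$ to each selected point is then at most $\sqrt{(1+\epsilon)/(1-\epsilon)}\,\varrho=\theta\varrho$. Appendix B uses only queries and samples in $A$, so parts (1) and (2) apply to $S(\varphi)$. ∎
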